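# Sparsity, Working Memory and Learning Rates in Online Kernel Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Online quantile regression with an insensitive threshold seeks sparsity by forgetting some examples. We determine what forgetting costs. A learner reads $T$ examples once, may append $N$ examples or bits to a permanent archive, and may rewrite a workspace of $B$ bits. Computation is free. We assume a bounded Hölder kernel and an approximation error $O(\lambda^\gamma)$. The conditional distributions are Hölder in the input, with bounded quantiles and with densities bounded above and, near the quantile, below. The marginals converge in the dual of a Hölder space at rate $t^{-b}$, with $b\ge 1/(1+\gamma)$. For $3\log_2T\le B\le N\le T$, the minimax excess risk in the worst case over kernels is, up to logarithmic factors,

$$\max\Big\{T^{-\frac{\gamma}{1+\gamma}},\ N^{-\gamma},\ \min\big\{N^{-\frac{\gamma}{1+\gamma}},\,(TB)^{-\frac{\gamma}{2+\gamma}}\big\}\Big\}.$$

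For $B=0$, which covers every deterministic threshold schedule, it has exact order $N^{-\gamma/(1+\gamma)}$.

**Keywords:** online learning, quantile regression, sparsity, minimax lower bounds, non-identical sampling, reproducing kernel Hilbert spaces

**2010 MR Subject Classification:** 62G08; 62C20; 68Q32

## 1 Introduction

Kernel quantile regression estimates a conditional quantile by minimizing the pinball loss [1]. Its online version adds one kernel term per example. To obtain shorter expansions, Hu, Xiang and Zhou [2] introduced varying thresholds, so that examples with small residuals are discarded. Jiang [3] studied this algorithm under the non-identical sampling of [4, 5] and observed in simulations that the threshold trades accuracy against sparsity. We ask how good this trade-off can be made, by any thresholds or by any other one-pass method.

Several related facts are known. With identical sampling and approximation error $O(\lambda^\gamma)$, online gradient descent has excess risk $T^{-\gamma/(1+\gamma)}$ up to a logarithm [6]. Nyström methods can keep the accuracy of the full kernel estimator with far fewer than $T$ terms [7], but their coefficients depend on all examples. Lower bounds are available for regret under a budget of stored examples (see [8]), for one-pass estimation under a bound on total memory [9, 10], and for the number of state changes in frequency estimation [11]. These results do not give the statistical trade-off between memory that is only appended to, as in the threshold algorithm, and memory that can be rewritten.

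We determine this trade-off up to logarithms, in the worst case over kernels, for regular conditional distributions and sufficiently fast convergence of the marginals. Without rewritable memory, no rule for discarding examples improves on keeping a fixed subsample by more than a constant factor. A single rewritable counter gives a polynomial improvement for small archives, but the rate then has a plateau: enlarging the archive from $T^{1/(2+\gamma)}$ to $T^{(1+\gamma)/(2+\gamma)}$ entries leaves the exponent at $\gamma/(2+\gamma)$. Finally, no learner with $o(T)$ archived entries and $o(T^{1/(1+\gamma)})$ rewritable bits attains the rate $T^{-\gamma/(1+\gamma)}$.

The lower bound combines the Fisher information method of Barnes, Han and Özgür [12] with the familiar device of cutting a computation into blocks [13, 14]. The upper bound uses random landmarks [7], the self-bounding property of smooth losses [15], and an outer iteration in the spirit of statistical preconditioning [16]. Reuse of a workspace across groups of coordinates also appears in [10].

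Section 2 gives the model and the theorems, Section 3 proves them, and Section 4 contains examples.

## 2 Background and Main Results

Let $(\mathcal X,d)$ be a separable metric space and $K$ a reproducing kernel on it, with Hilbert space $\mathcal H_K$ and $K_x=K(x,\cdot)$. Let $\rho$ be a probability measure on $\mathcal X\times\mathbb R$ with $\int|y|\,d\rho<\infty$. It has marginal $\rho_{\mathcal X}$ and conditional distributions $\rho_x$, whose distribution functions are $F_x$. For $\tau\in(0,1)$, let $f^*(x)$ be the $\tau$-quantile of $\rho_x$. The pinball loss is $\psi_\tau(u)=\max\{(1-\tau)u,-\tau u\}$, and the excess risk is

$$\mathcal F(f)=\int\big[\psi_\tau(f(x)-y)-\psi_\tau(f^*(x)-y)\big]d\rho=\int \ell_x(f(x))\,d\rho_{\mathcal X},\qquad \ell_x(a)=\int_{f^*(x)}^a(F_x(u)-\tau)\,du. \tag{2.1}$$

### 2.1 Online Algorithms with an Archive and a Workspace

The algorithm of [2, 3] has step sizes $\eta_t$, regularization parameters $\lambda_t$ and thresholds $\epsilon_t>0$. It starts from $f_1=0$ and sets

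$$f_{t+1}=(1-\lambda_t\eta_t)f_t-\eta_ta_tK_{x_t},\qquad a_t=\begin{cases}1-\tau,&f_t(x_t)-y_t>\epsilon_t,\\-\tau,&f_t(x_t)-y_t\le-\epsilon_t,\\0,&\text{otherwise.}\end{cases} \tag{2.2}$$

We place it in a much larger class.

**Definition 2.1** An *$(N,B)$-learner* has a random seed independent of the sample, an initially empty list called the *archive*, and a *workspace* of $B$ bits, initially zero. At step $t=1,\dots,T$ it sees $t$, the seed, the archive, the workspace and $z_t=(x_t,y_t)$. As a measurable function of these, it overwrites the workspace and appends finitely many entries to the archive. An entry is $(t,z_t)$, $(t,0)$ or $(t,1)$. On every problem under consideration, the expected final number of entries must be at most $N$. The output $\hat f:\mathcal X\to\mathbb R$ is determined measurably by the seed, the final archive and the final workspace.

The learner may know $K$, $T$ and the constants in the assumptions below. With deterministic parameters, (2.2) is an $(N,0)$-learner whenever $N$ bounds the expected number of steps with $a_t\ne0$, because the examples from those steps and their times determine every iterate. If the thresholds are tuned from $B$ bits of running statistics, it is an $(N,B)$-learner.

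### 2.2 Sampling and Regularity Conditions

Put $\tau_0=\min\{\tau,1-\tau\}$. Fix $\gamma,s\in(0,1]$, $b>0$ and $L\ge2/\tau_0$. The norm of $C^s(\mathcal X)$ is $\sup|f|+\sup_{x\ne u}|f(x)-f(u)|/d(x,u)^s$.

**Definition 2.2** A problem is *admissible* if the following conditions hold.

- **(A1)** $K(x,x)\le1$ and $\|K_x-K_u\|_K\le L\,d(x,u)^s$.
- **(A2)** The $z_t$ are independent, with conditional distributions $\rho_x$ and marginals satisfying $\|\rho^{(t)}_{\mathcal X}-\rho_{\mathcal X}\|_{(C^s(\mathcal X))^*}\le Lt^{-b}$.
- **(A3)** $\mathcal D(\lambda):=\inf_{f\in\mathcal H_K}\{\mathcal F(f)+\frac\lambda2\|f\|_K^2\}\le L\lambda^\gamma$ for all $\lambda>0$.
- **(A4)** For every $x$, $|f^*(x)|\le L$, the function $F_x$ is $L$-Lipschitz, and $|F_x(f^*(x)+u)-\tau|\ge|u|/L$ for $|u|\le1/L$.
- **(A5)** $|F_x(a)-F_u(a)|\le L\,d(x,u)^s$ for all $x,u,a$.

Conditions (A1)–(A3) are those of [3], with a normalized kernel. Condition (A4) gives the Lipschitz condition of [3] and a quantile of $\infty$-average type 2, the case simulated there. Condition (A5) is a variant of an assumption in [5]. It is not listed in [3], but Example 4.3 shows that it cannot simply be omitted.

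### 2.3 Learning Rates

Define

$$\mathcal R(T,N,B)=\sup_{(\mathcal X,d,K)}\ \inf_{(N,B)\text{-learners}}\ \sup_{\rho,\{\rho^{(t)}_{\mathcal X}\}}\mathbb E\,\mathcal F(\hat f),$$

where the suprema run over admissible problems, and put

$$n_*=\min\Big\{T^{\frac1{1+\gamma}},\ N,\ \max\big\{N^{\frac1{1+\gamma}},(TB)^{\frac1{2+\gamma}}\big\}\Big\}.$$

Throughout, $T\ge3$, $1\le N\le T$ and $B\ge0$ are integers. Positive constants $c,C$ depend only on $\tau,\gamma,b,L$.

**Theorem 2.3** If $B\le N$, then

$$\mathcal R(T,N,B)\ge c\,n_*^{-\gamma}(\log T)^{-2\gamma}.$$

**Theorem 2.4** If $B\ge3\log_2T$, then

$$\mathcal R(T,N,B)\le C\big(n_*^{-\gamma}(\log T)^{2\gamma}+T^{-b\gamma}\big).$$

The learner attaining this bound never exceeds $N$ entries and outputs a kernel expansion on archived inputs.

The next theorem has no logarithmic factors.

**Theorem 2.5**

(i) We have $cN^{-\gamma/(1+\gamma)}\le\mathcal R(T,N,0)\le C\big(N^{-\gamma/(1+\gamma)}+T^{-b\gamma}\big)$.

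(ii) If $N=o(T)$ and $B=o(T^{1/(1+\gamma)})$ as $T\to\infty$, then $T^{\gamma/(1+\gamma)}\mathcal R(T,N,B)\to\infty$.

All lower bounds use one fixed kernel and identical sampling. The term $T^{-b\gamma}$ is absorbed whenever $T^b\ge n_*$, and hence always when $b\ge1/(1+\gamma)$. We do not claim that it is sharp when it dominates. Nor do we determine the rate for $0<B<3\log_2T$.

## 3 Technical Estimates and Proofs

### 3.1 A Family of Hard Problems

Take $\mathcal X=\mathbb N$ with the discrete metric and $K(x,u)=\mathbf 1_{x=u}$. For $|a|\le1/4$, let $\nu_a$ have constant density on each of $[-1,-\frac12)$, $[-\frac12,\frac12]$ and $(\frac12,1]$, with respective masses

$$p_a(-)=\tau-\tau_0(\tfrac12+a),\qquad p_a(0)=\tau_0,\qquad p_a(+)=1-\tau-\tau_0(\tfrac12-a).$$

Each mass is at least $\tau_0/4$ and the density is at most $2$. On $[-\frac12,\frac12]$ the distribution function is $u\mapsto\tau+\tau_0(u-a)$.

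Fix an integer $n\ge1$ and put $h=n^{-\gamma/2}/4$. All marginals are uniform on $\{1,\dots,n\}$. For $\theta\in[-h,h]^n$, set $\rho_j=\nu_{\theta_j}$ for $j\le n$ and $\rho_j=\nu_0$ otherwise. Testing (A3) with $f=0$ and $f=f^*$ gives

$$\mathcal D(\lambda)\le h^2\min\{1,n\lambda\}\le h^2(n\lambda)^\gamma\le\lambda^\gamma.$$

The other conditions follow from $L\ge2/\tau_0\ge4$, so these problems are admissible.

Generate $y_t$ by drawing an interval $\sigma_t\in\{-,0,+\}$ from $p_{\theta_{x_t}}$ and an independent uniform relative position in that interval. Let $\omega$ consist of the seed, all inputs and all relative positions. Its law does not depend on $\theta$. Given $\omega$, the remaining randomness is the finite vector $\sigma=(\sigma_t)$, whose score is

$$S=\sum_{t=1}^T\xi_t\mathbf e_{x_t}\in\mathbb R^n,\qquad \xi_t=\partial_a\log p_a(\sigma_t)\big|_{a=\theta_{x_t}}.$$

Here $\mathbf e_j$ is the $j$-th coordinate vector. Given $\omega$, the $\xi_t$ are independent and centered, and $|\xi_t|\le4$.

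**Lemma 3.1** Let $M$ be a function of $(\omega,\sigma)$ such that $(\omega,M)$ determines $\hat f$. Put $I(M)=\sup_\theta\mathbb E_\theta\|\mathbb E_\theta[S\mid\omega,M]\|^2$. Then

$$\sup_\theta\mathbb E_\theta\mathcal F(\hat f)\ge\frac{\tau_0}{2}\Big(\frac{I(M)}n+16\pi^2n^\gamma\Big)^{-1}.$$

In particular, $I(M)\le Cn^{1+\gamma}$ implies a lower bound $cn^{-\gamma}$.

**Proof** Let $\hat\theta_j$ be $\hat f(j)$ truncated to $[-\frac14,\frac14]$. Truncation does not increase $\ell_j$, so (2.1) gives

$$\mathcal F(\hat f)\ge\frac{\tau_0}{2n}\|\hat\theta-\theta\|^2. \tag{3.1}$$

Give the $\theta_j$ independent priors with density $h^{-1}\cos^2(\pi a/(2h))$ on $[-h,h]$. This density has Fisher information $\pi^2/h^2$. For fixed $\omega$, the statistic $M$ takes finitely many values, whose probabilities are positive polynomials in $\theta$. Its score is $\mathbb E_\theta[S\mid\omega,M]$.

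Let $I_\omega$ be the prior mean of the trace of its Fisher information. The van Trees inequality ([17]; see also the proof of [12, Theorem 3]) states that the Bayes mean of $\|\hat\theta-\theta\|^2$, given $\omega$, is at least $n^2/(I_\omega+n\pi^2/h^2)$. Average over $\omega$ and use Jensen's inequality together with $\mathbb EI_\omega\le I(M)$. ∎

### 3.2 Information Carried by the Memory

Write $\operatorname{Ent}$ for Shannon entropy in natural units. The following inequality is standard; compare [12, Theorem 2].

**Lemma 3.2** Suppose $\mathbb Ee^{\langle u,Z\rangle}\le e^{v\|u\|^2/2}$ for all $u\in\mathbb R^n$. Then every finitely valued $M$ satisfies $\mathbb E\|\mathbb E[Z\mid M]\|^2\le2v\operatorname{Ent}(M)$.

**Proof** Let $A$ be an atom of $M$ and $z=\mathbb E[Z\mid A]$. Jensen's inequality gives $\mathbb P(A)e^{\langle u,z\rangle}\le e^{v\|u\|^2/2}$. Taking $u=z/v$ yields $\|z\|^2\le2v\log(1/\mathbb P(A))$. Average over the atoms. ∎

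Cut time into consecutive blocks of length $l$, the last possibly shorter. Let $M_i$ consist of the entries appended during block $i$ and the workspace at its end. Put $M=(M_i)_i$. Then $(\omega,M)$ determines the output.

**Lemma 3.3** For any fixed $\theta$, and also for random $\theta$ independent of $\omega$,

$$\operatorname{Ent}(M\mid\omega)\le N\log(10eT/N)+B\lceil T/l\rceil.$$

**Proof** The workspaces contribute at most $B\lceil T/l\rceil$. Given $\omega$, an entry made at a known time has five possible values: two bits and three values of $\sigma_t$. Encode the archive by listing the entries of each step, followed by a separator. The resulting words end at their $T$-th separator, so they form a prefix-free set.

Give the separator probability $T/(T+N)$ and each other letter probability $N/(5(T+N))$. The products of these probabilities over the possible words sum to at most one. Gibbs' inequality therefore bounds the conditional entropy of the archive by

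$$T\log(1+N/T)+N\log\frac{5(T+N)}N\le N\log\frac{10eT}N. \qquad ∎$$

**Proposition 3.4** For all integers $k,l\ge1$,

$$I(M)\le64k\Big(N\log\frac{10eT}N+B\Big\lceil\frac Tl\Big\rceil\Big)+\frac{32T}{k!}\Big(\frac ln\Big)^k. \tag{3.2}$$

Also $I(M)\le16T$. If $B=0$ and $l=1$, then $I(M)\le32N$.

**Proof** Fix $\theta$ and condition on $\omega$. Let $S_i$ be the part of $S$ from block $i$. The variable $M_i$ is a function of $M_{<i}$ and of the $\sigma_t$ in block $i$. Each atom of $M$ is therefore a product set over the blocks, and its $i$-th factor depends only on $M_{\le i}$. Independence of the blocks gives

$$D_i:=\mathbb E[S_i\mid M]=\mathbb E[S_i\mid M_{\le i}],\qquad\mathbb E[D_i\mid M_{<i}]=0.$$

Thus the $D_i$ are martingale differences, and

$$\mathbb E\|\mathbb E[S\mid M]\|^2=\sum_i\mathbb E\|D_i\|^2. \tag{3.3}$$

Call a time $t$ *crowded* if $x_t$ has already occurred at least $k$ times earlier in its block. This is determined by $\omega$. Write $S_i=S_i'+S_i''$, where $S_i''$ collects the crowded times.

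Each coordinate of $S_i'$ has at most $k$ summands. By Hoeffding's lemma, $S_i'$ satisfies the hypothesis of Lemma 3.2 with $v=16k$, also conditionally on $M_{<i}$. Moreover, $\mathbb E\|S_i''\|^2$ is at most $16$ times the number of crowded times in the block. Hence

$$\mathbb E\|D_i\|^2\le64k\operatorname{Ent}(M_i\mid M_{<i})+32\,\#\{\text{crowded times in block }i\}.$$

Sum over $i$ and average over $\omega$. A given time is crowded with probability at most $\binom lkn^{-k}\le(l/n)^k/k!$. The chain rule and Lemma 3.3 now give (3.2).

The second bound follows from $\mathbb E\|S\|^2\le16T$.

For the third, condition on $\omega$ and $M_{<t}$. Let $A$ be the event that something is appended at step $t$, and let $p$ be its probability. The contribution of $A$ to $\mathbb E\|D_t\|^2$ is at most $16p$. If $p<1$, the complement is a single atom of $M_t$, because $B=0$. Since $\xi_t$ is centered, $|\mathbb E\xi_t\mathbf 1_{A^c}|\le4\min\{p,1-p\}$. The complement therefore contributes $(\mathbb E\xi_t\mathbf 1_{A^c})^2/(1-p)\le16p$. The expected number of steps at which something is appended is at most $N$, so (3.3) gives $I(M)\le32N$. ∎

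### 3.3 The Loss and the Error Caused by Non-Identical Sampling

We turn to the upper bounds and fix an arbitrary admissible problem. Let $H$ be the Huber function, equal to $u^2/2$ for $|u|\le1$ and to $|u|-1/2$ otherwise. Put

$$P(a)=H\big((|a|-L)_+\big),\qquad\bar H(f)=\int H(f)\,d\rho_{\mathcal X},\qquad\bar P(f)=\int P(f)\,d\rho_{\mathcal X}.$$

Both $H$ and $P$ are convex, differentiable and 1-Lipschitz, and they vanish at zero. They satisfy $(H')^2\le2H$, $(P')^2\le2P$ and $H(u+v)\le2H(u)+2H(v)$. The penalty $P$ will compensate for the lack of curvature of $\ell_x$ far from the quantile.

**Lemma 3.5** For all real $a,a',u$ and $0<\mu\le1$,

$$\ell_x(a+u)\le\ell_x(a)+\ell_x'(a)u+LH(u), \tag{3.4}$$

$$L^{-2}P(a)\le L^{-2}H(a-f^*(x))\le\ell_x(a)\le LH(a-f^*(x)), \tag{3.5}$$

$$H(\mu(a-a'))\le4L\mu^2H(a-a')+8L\mu\big(P(a)+P(a')\big). \tag{3.6}$$

**Proof** By (A4) and monotonicity of $F_x$,

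$$|F_x(a+u)-F_x(a)|\le L\min\{|u|,1\},\qquad|F_x(f^*(x)+u)-\tau|\ge L^{-2}\min\{|u|,1\}.$$

Integration gives (3.4) and the last two inequalities in (3.5). The first follows from $|f^*|\le L$.

For (3.6), assume $|a|\ge|a'|$ and put $u=a-a'$. If $|a|\le L+1$, then $|u|\le4L$, so $H(\mu u)\le\mu^2u^2/2\le4L\mu^2H(u)$. Otherwise $P(a)\ge(|a|-L)/2\ge|a|/(4L)$, so $H(\mu u)\le2\mu|a|\le8L\mu P(a)$. ∎

Our learners use only times $t>T/2$. At these times the distance in (A2) is at most $\delta:=L(T/2)^{-b}$. The gradient of the convex functional $\mathcal F$ on $\mathcal H_K$ is

$$G(f)=\int\big(F_x(f(x))-\tau\big)K_x\,d\rho_{\mathcal X},$$

and $\|G(f)\|_K\le1$. Let $G^{(t)}(f)$ be the same integral with respect to $\rho^{(t)}_{\mathcal X}$. It is the mean of

$$Z_t(f)=(\mathbf 1_{y_t\le f(x_t)}-\tau)K_{x_t},\qquad\|Z_t(f)\|_K\le1.$$

**Lemma 3.6** Let $t>T/2$, $R\ge1$ and $\|f\|_K\le2R$. Then $\|G^{(t)}(f)-G(f)\|_K\le C\delta R$. Replacing $\rho_{\mathcal X}$ by $\rho^{(t)}_{\mathcal X}$ changes $\bar H(f)$ and $\bar P(f)$ by at most $C\delta R$.

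**Proof** By (A1), $\|v\|_{C^s}\le(1+L)\|v\|_K$ for $v\in\mathcal H_K$. Thus $H\circ f$ and $P\circ f$ have $C^s$ norm at most $CR$. By (A4) and (A5), so does $x\mapsto(F_x(f(x))-\tau)v(x)$ whenever $\|v\|_K\le1$. Apply (A2), and take the supremum over $v$ for the first assertion. ∎

For $n\ge1$, let $f_\lambda$ be the minimizer in (A3) with $\lambda=1/n$. Then

$$\mathcal F(f_\lambda)\le Ln^{-\gamma},\qquad\|f_\lambda\|_K\le R:=\sqrt{2Ln^{1-\gamma}}. \tag{3.7}$$

### 3.4 A Learner with Few Counters and Its One-Round Analysis

Assume $B\ge3\log_2T$. Fix an integer $n$ with $1\le n\le T^b$, take $R$ from (3.7), and set

$$m=\lceil n^{1+\gamma}\rceil,\qquad w=\lceil3\log_2T\rceil,\qquad q=\lfloor B/w\rfloor,\qquad J=\lceil n/q\rceil,$$

$$\mu=\frac1{32L^4},\qquad\eta=\frac{\mu}{4(2L+64L^2)},\qquad Q=\Big\lceil\frac2\mu\log T\Big\rceil.$$

Partition $\{1,\dots,n\}$ into groups $\Gamma_1,\dots,\Gamma_J$ of size at most $q$, with indices read modulo $J$. For now, assume that the following schedule fits into the times $T/2<t\le T$. In particular, $n\le m\le T$.

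**Initialization.** Draw $\iota$ uniformly from $\{0,\dots,n-1\}$. Read $n$ examples and archive the first $\iota$. Let $V$ be the span of their kernel sections. Let $e_1,\dots,e_n$ be its Gram–Schmidt basis, padded with zeros. Put $V_R=\{g\in V:\|g\|_K\le R\}$ and $f=0$. We write $\Pi$ for metric projection in $\mathcal H_K$.

The learner then repeats the following two steps $Q$ times and outputs $f$.

**Step 1.** Draw a fresh uniform $\zeta\in\{1,\dots,J\}$. Read $J$ consecutive slots of $m$ examples each. During slot $i$, keep one counter for each $j\in\Gamma_{i+\zeta}$. It sums the numbers $\langle Z_t(f),e_j\rangle_K$, each rounded toward zero to a multiple of $1/T$. At the end of the slot, archive the bits of the counters and reset them. If $s_j$ is the final value for index $j$, put $\hat G=m^{-1}\sum_js_je_j$.

**Step 2.** Archive the next $n$ examples, whose inputs we call $u_1,\dots,u_n$. Define

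$$\phi_x(a)=2LH(a-f(x))+64L^2P(a).$$

Starting from $g_1=0$, compute

$$g_{i+1}=\Pi_{V_R}\big(g_i-\eta\hat G-\eta v_i\big),\qquad v_i=\phi'_{u_i}(g_i(u_i))K_{u_i}.$$

Replace $f$ by $f^+=n^{-1}\sum_{i=1}^ng_i$.

A counter has at most $2T^2+1\le2^w$ values, so the counters fit into the workspace. The basis and the current $f$ are functions of the seed and the archive, and they are recomputed when needed.

**Lemma 3.7** The function $f^\circ=\Pi_Vf_\lambda$ belongs to $V_R$ and satisfies $\mathbb E\mathcal F(f^\circ)\le Cn^{-\gamma}$.

**Proof** Projection does not increase the norm, so $f^\circ\in V_R$. Let $x_1',\dots,x_n'$ be the inputs read during initialization. Let $r_i$ be the component of $f_\lambda$ orthogonal to $K_{x_1'},\dots,K_{x_i'}$, with $r_0=f_\lambda$. Since $r_i(x_i')=0$,

$$r_{i-1}(x_i')^2\le\|r_{i-1}-r_i\|_K^2=\|r_{i-1}\|_K^2-\|r_i\|_K^2.$$

These quantities sum to at most $R^2$. The input $x_i'$ is independent of $r_{i-1}$, so Lemma 3.6 gives

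$$\mathbb E\bar H(r_\iota)\le\frac{R^2}{2n}+C\delta R\le Cn^{-\gamma}.$$

By (3.5), $\mathcal F(f^\circ)\le2L\bar H(r_\iota)+2L^3\mathcal F(f_\lambda)$. Now use (3.7). ∎

In the next two statements, expectations are conditional on everything before the current round, and $G=G(f)$.

**Lemma 3.8** We have $\mathbb E\|\hat G-\Pi_VG\|_K\le2m^{-1/2}+C\delta R$.

**Proof** Let $\bar Z_i$ be the average of $Z_t(f)$ over slot $i$. By independence and Lemma 3.6,

$$\mathbb E\|\bar Z_i-G\|_K^2\le m^{-1}+(C\delta R)^2.$$

Let $\Pi_i$ project onto the span of $\{e_j:j\in\Gamma_i\}$. Without rounding, $\hat G$ would equal $\tilde G=\sum_i\Pi_{i+\zeta}\bar Z_i$. The projections $\Pi_i$ are mutually orthogonal and sum to $\Pi_V$, and $\zeta$ is independent of the $\bar Z_i$. Therefore

$$\mathbb E\|\tilde G-\Pi_VG\|_K^2=\sum_i\mathbb E\|\Pi_{i+\zeta}(\bar Z_i-G)\|_K^2\le\frac1J\sum_i\mathbb E\|\bar Z_i-G\|_K^2.$$

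Finally, $\|\hat G-\tilde G\|_K\le\sqrt n/T\le m^{-1/2}$. ∎

The random shift $\zeta$ supplies the factor $1/J$. It keeps the biases of the different sampling distributions from accumulating over the slots.

**Proposition 3.9** Put $\Psi=\mathcal F+64L^2(1-\mu/4)\bar P$. Then

$$\mathbb E\Psi(f^+)\le(1-\mu/2)\Psi(f)+C\mathcal F(f^\circ)+Cn^{-\gamma}.$$

**Proof** Let $g=(1-\mu)f+\mu f^\circ\in V_R$. The projection inequality gives

$$\langle\hat G+v_i,g_{i+1}-g\rangle_K\le\frac{\|g_i-g\|_K^2-\|g_{i+1}-g\|_K^2-\|g_{i+1}-g_i\|_K^2}{2\eta}.$$

Add to it the inequality $\langle v_i,g_i-g_{i+1}\rangle_K\le\frac\eta2\|v_i\|_K^2+\frac1{2\eta}\|g_{i+1}-g_i\|_K^2$.

By Cauchy–Schwarz, $(\phi_x')^2\le2(2L+64L^2)\phi_x$, and so $\frac\eta2\|v_i\|_K^2\le\frac\mu4\phi_{u_i}(g_i(u_i))$. By convexity, $\langle v_i,g_i-g\rangle_K\ge\phi_{u_i}(g_i(u_i))-\phi_{u_i}(g(u_i))$. Hence

$$\langle\hat G,g_{i+1}-g\rangle_K+\Big(1-\frac\mu4\Big)\phi_{u_i}(g_i(u_i))\le\phi_{u_i}(g(u_i))+\frac{\|g_i-g\|_K^2-\|g_{i+1}-g\|_K^2}{2\eta}.$$

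Average over $i$. Since $g_{i+1}-g\in V$, replacing $\hat G$ by $G$ costs at most $2R\|\hat G-\Pi_VG\|_K$. Replacing the average of the $g_{i+1}$ by $f^+$ then costs at most $R/n$.

Put $\Phi(v)=2L\bar H(v-f)+64L^2\bar P(v)$. The input $u_i$ is independent of $g_i$. Lemmas 3.6 and 3.8 and the convexity of $\Phi$ therefore give

$$\mathbb E\Big[\langle G,f^+-g\rangle_K+\Big(1-\frac\mu4\Big)\Phi(f^+)\Big]\le\Phi(g)+C\Big(\frac{R^2}n+\frac R{\sqrt m}+\delta R^2\Big)\le\Phi(g)+Cn^{-\gamma}. \tag{3.8}$$

The last step uses $m\ge n^{1+\gamma}$ and $n\le T^b$.

By (3.4) and $2(1-\mu/4)\ge1$,

$$\Psi(f^+)\le\mathcal F(f)+\langle G,f^+-f\rangle_K+(1-\mu/4)\Phi(f^+).$$

Convexity also gives $\langle G,g-f\rangle_K\le\mu(\mathcal F(f^\circ)-\mathcal F(f))$. With (3.8), we obtain

$$\mathbb E\Psi(f^+)\le(1-\mu)\mathcal F(f)+\mu\mathcal F(f^\circ)+\Phi(g)+Cn^{-\gamma}. \tag{3.9}$$

It remains to bound $\Phi(g)$. By (3.5), $\bar H(f^\circ-f)\le2L^2(\mathcal F(f)+\mathcal F(f^\circ))$ and $\bar P(f^\circ)\le L^2\mathcal F(f^\circ)$. Using (3.6) and the convexity of $P$,

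$$\begin{aligned}\Phi(g)&\le8L^2\mu^2\bar H(f^\circ-f)+16L^2\mu\big(\bar P(f)+\bar P(f^\circ)\big)+64L^2\big((1-\mu)\bar P(f)+\mu\bar P(f^\circ)\big)\\&\le\frac\mu2\mathcal F(f)+64L^2\Big(1-\frac{3\mu}4\Big)\bar P(f)+C\mathcal F(f^\circ).\end{aligned}$$

Insert this in (3.9) and use $1-3\mu/4\le(1-\mu/2)(1-\mu/4)$. ∎

### 3.5 Proofs of the Main Results

**Proof of Theorem 2.3** We use the family of Section 3.1 with three choices of $n$.

First take $n=\lceil T^{1/(1+\gamma)}\rceil$. Since $I(M)\le16T$, Lemma 3.1 gives $\mathcal R\ge cT^{-\gamma/(1+\gamma)}$.

Next take

$$n=l=\Big\lceil\max\big\{N^{\frac1{1+\gamma}},(TB)^{\frac1{2+\gamma}}\big\}\log^2T\Big\rceil,\qquad k=\lceil\log_2T\rceil+1.$$

Then $k!\ge T$. Since $B\le N$, (3.2) gives $I(M)\le C(N+TB/n)\log^2T\le Cn^{1+\gamma}$. Hence $\mathcal R\ge cn^{-\gamma}$.

Finally take $l=T$ and $n=\lceil4N(1+\log(10eT))\rceil$, and draw $\theta$ uniformly from $\{-h,h\}^n$. By Lemma 3.3, $\operatorname{Ent}(M\mid\omega)\le n/4$. Apply Lemma 3.2, given $\omega$, with $Z=\theta$ and $v=h^2$:

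$$\mathbb E\|\hat\theta-\theta\|^2\ge nh^2-\mathbb E\|\mathbb E[\theta\mid\omega,M]\|^2\ge nh^2/2.$$

By (3.1), $\mathcal R\ge c(N\log T)^{-\gamma}$. The largest of the three bounds gives the theorem. ∎

**Proof of Theorem 2.5** The lower bound in (i) follows from $I(M)\le32N$ and Lemma 3.1 with $n=\lceil N^{1/(1+\gamma)}\rceil$.

For the upper bound, take $n=\min\{N^{1/(1+\gamma)},T^b\}$ in (3.7). Archive the last $m=\lceil N/2\rceil$ examples, at times $t_1<\dots<t_m$, all larger than $T/2$. Starting from $g_1=0$, let $g_{i+1}$ be the projection of $g_i-Rm^{-1/2}Z_{t_i}(g_i)$ onto the ball of radius $R$ in $\mathcal H_K$. Expanding $\|g_{i+1}-f_\lambda\|_K^2$ and summing gives

$$\frac1m\sum_{i=1}^m\langle Z_{t_i}(g_i),g_i-f_\lambda\rangle_K\le\frac R{\sqrt m}.$$

By convexity and Lemma 3.6, the output $\hat f=m^{-1}\sum_{i=1}^mg_i$ satisfies

$$\mathbb E\mathcal F(\hat f)\le\mathcal F(f_\lambda)+Rm^{-1/2}+C\delta R^2\le Cn^{-\gamma}.$$

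For (ii), fix $a>0$ and take $n=\lceil aT^{1/(1+\gamma)}\rceil$, $k=1$ and $l=\lceil\sqrt{(B+1)n}\,\rceil$. Then $l/n\to0$, $B/l\to0$ and $N\log(10eT/N)=o(T)$. Thus (3.2) gives $I(M)=o(T)=o(n^{1+\gamma})$. By Lemma 3.1,

$$\liminf_{T\to\infty}T^{\gamma/(1+\gamma)}\mathcal R(T,N,B)\ge\frac{\tau_0}{32\pi^2a^\gamma}.$$

Let $a\to0$. ∎

**Proof of Theorem 2.4** The learner of Section 3.4 makes at most $n+Q(nw+n)$ entries and reads $n+Q(Jm+n)$ examples. Since $J\le1+2nw/B$, there is a constant $C_1\ge1$ such that these numbers are at most

$$C_1n\log^2T\qquad\text{and}\qquad C_1\big(n^{1+\gamma}+n^{2+\gamma}/B\big)\log^2T,$$

respectively. Put

$$n_1=\min\big\{T^{\frac1{1+\gamma}},N,(TB)^{\frac1{2+\gamma}}\big\},\qquad n=\Big\lfloor\min\Big\{\frac{n_1}{4C_1\log^2T},\,T^b\Big\}\Big\rfloor.$$

Suppose $n\ge1$. The learner then makes at most $N$ entries and reads at most $T/2$ examples, so its schedule fits. We have $\Psi(0)=\mathcal F(0)\le L$ and $(1-\mu/2)^Q\le1/T\le n^{-\gamma}$. Iterating Proposition 3.9 and applying Lemma 3.7 gives $\mathbb E\mathcal F(\hat f)\le\mathbb E\Psi(\hat f)\le Cn^{-\gamma}$.

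If $n=0$, output zero, whose excess risk is at most $L$. In both cases,

$$\mathbb E\mathcal F(\hat f)\le C\big(n_1^{-\gamma}(\log T)^{2\gamma}+T^{-b\gamma}\big).$$

Since $N\le T$, we have $n_*=\max\{n_1,N^{1/(1+\gamma)}\}$. Use this learner when $n_*=n_1$, and the learner from Theorem 2.5(i) otherwise. ∎

## 4 Examples

**Example 4.1 (One counter).** Let $b\ge1/(1+\gamma)$, $B=\lceil3\log_2T\rceil$ and $N=\lceil T^u\rceil$ with $0<u\le1$. Theorems 2.3 and 2.4 give $\mathcal R=T^{-E(u)+o(1)}$, with $E(u)$ as in Table 1. Without the counter, the exponent is $\gamma u/(1+\gamma)$ throughout.

Table 1. The optimal exponent with one counter

| Range of $u$ | $E(u)$ |
|---|---|
| $0<u\le\frac1{2+\gamma}$ | $\gamma u$ |
| $\frac1{2+\gamma}\le u\le\frac{1+\gamma}{2+\gamma}$ | $\frac\gamma{2+\gamma}$ |
| $\frac{1+\gamma}{2+\gamma}\le u\le1$ | $\frac{\gamma u}{1+\gamma}$ |

For comparison, let $E$ be the exponent stated in [3, Theorem 2.6] for $\eta_t=\eta_1t^{-\alpha}$ and $\lambda_t=\lambda_1t^{-p}$. It satisfies

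$$E\le p\gamma,\qquad2E\le\min\{\alpha-p,\ 2+p\gamma-3p-2\alpha,\ b-2p\}.$$

Eliminating $\alpha$ and $p$ gives $E\le\min\{\frac{2\gamma}{5+5\gamma},\frac{b\gamma}{2+2\gamma}\}$. Under (A1)–(A5), one counter and $\lceil T^{1/(2+\gamma)}\rceil$ entries already give the larger exponent $\min\{\frac\gamma{2+\gamma},b\gamma\}$, for every $b>0$.

**Example 4.2 (Sobolev kernels).** The lower bounds also have a version on an interval. Let $\mathcal H_K=H^r[0,1]$ with $1/2<r\le1$, and consider identical uniform sampling under (A3) and (A4). Choose a nonzero smooth $\varphi$ supported in $(0,1)$ with $|\varphi|\le1$, and put

$$f_\theta(x)=\sum_{j=1}^n\theta_j\varphi(nx-j+1),\qquad\rho_x=\nu_{f_\theta(x)}.$$

Interpolation between $L^2$ and $H^1$ gives $\|f_\theta\|_K^2\le C_rh^2n^{2r}$ for $\theta\in[-h,h]^n$. Thus (A3) holds with $h=c_rn^{-r\gamma}$.

Each example contributes a score bounded by $4$ to one uniformly distributed coordinate, namely the index of its cell. Inequality (3.1) holds with another constant when $\hat\theta$ is obtained by projecting the truncated output onto the bumps in $L^2$. The proofs of the lower bounds therefore apply with $2r\gamma$ in place of $\gamma$, and with constants depending also on the kernel. As $r\downarrow1/2$, the exponents approach those of Theorem 2.3.

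**Example 4.3 (Continuity in the input).** Let $\mathcal X=\{0\}\cup\{t^{-b/s}:t\in\mathbb N\}\subset\mathbb R$ and $K\equiv1$. Let $\rho_{\mathcal X}$ and $\rho^{(t)}_{\mathcal X}$ be the point masses at $0$ and $t^{-b/s}$. Put $\rho_x=\nu_0$ for $x\ne0$, and let $\rho_0$ be either $\nu_{1/4}$ or $\nu_{-1/4}$.

Both problems satisfy (A1)–(A4), and their samples have the same law. For any output, the two excess risks sum to at least $\tau_0/16$. Thus no learner is consistent on all problems satisfying only (A1)–(A4), even with unlimited memory.
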